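\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gap}{\mathrm{gap}}

\begin{document}
\title{Distributed Optimization on the Cube with Long Subgradient Delays:\\
A Nearly Tight Trade-off between Time and Random Bits\\ at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of an average of convex Lipschitz functions of $n$ variables over a time-varying network, when every subgradient arrives $\tau$ steps late. The known ways of hiding such a delay use random smoothing, and we ask how much randomness is needed. Let the network receive $b$ random bits every $\tau+1$ steps. Consider functions on the cube that are $1$-Lipschitz in the maximum norm, a fixed accuracy of at most $1/4$, and a delay that is a sufficiently large polynomial in $n$ and covers the flooding time of the network. Local computation and message length are not restricted. We prove that, up to logarithmic factors, the optimal number of steps is $\tau n$ for $b=0$ and $\tau(\sqrt{n/b}+n^{1/3})$ for every $b\ge1$. Thus one random bit per delay period gives a quadratic speed-up in $n$, and about $n^{1/3}$ bits per period are necessary and sufficient for the full speed-up. The algorithm smooths only along the rows of a compressed sensing matrix, and a dithered quantizer lets it reuse one seed throughout. On $\ell_p$ balls with $1\le p\le2$ and polynomial delay, we show that beating the mirror descent rate $1/\sqrt{k}$ in $k$ delay periods takes about $\min\{n,n^2/k^2\}$ random bits or more, up to logarithmic terms.

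\textbf{Keywords:} Distributed Optimization, Delayed Subgradient Information, Dithered Quantization, Random Bits, Oracle Complexity.
\end{abstract}

\section{Introduction}
In distributed optimization, a group of agents minimizes the average of their local functions by exchanging messages with neighbors \cite{NO}. Computing a subgradient often takes much longer than updating a state, so the agents must work with outdated information. In \cite{AD}, the authors show that delays are asymptotically negligible for smooth stochastic problems. In \cite{Li}, the authors analyze distributed mirror descent with delayed Lipschitz gradients. In \cite{LYH}, which is our starting point, Liu, Yu and Ho treat nonsmooth functions, time-varying networks and an adaptive quantizer. Their deterministic method has rate $O(1/\sqrt T)$ for each delay $\tau$, with a constant that grows with $\tau$. This raises the question of what it takes to hide a long delay in a nonsmooth problem.

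Queries made within $\tau+1$ consecutive steps cannot depend on each other's answers. A delayed method is therefore a parallel method, with $k$ rounds of $K$ queries. In \cite{Nem}, Nemirovski proves that order $(n/\ln (2Kn))^{1/3}$ rounds are needed on the cube, and conjectures a bound of order $n/\ln K$ at fixed accuracy. In \cite{DG}, the authors extend his bound to randomized methods and other norms. In \cite{DBW}, the authors reduce the number of rounds by random smoothing. In \cite{BJLLS}, the authors reach accuracy $\varepsilon$ on the Euclidean ball in $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds, and prove that the rate $1/\sqrt k$ is optimal up to about $\sqrt n$ rounds. In \cite{CGJS}, building on \cite{ReSQue}, the authors obtain $\tilde O(n^{1/3}\varepsilon^{-2/3})$ rounds on the cube.

These speed-ups all draw many random vectors of $\R^n$, whereas the method of \cite{LYH} draws none. We know of no earlier result on the range in between. This motivates us to limit the rate of random bits, in the same way that the quantization literature limits the data rate.

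The paper makes three contributions. (i) We propose a smoothing method that uses $\tilde O(J+k)$ random bits in total, where $J$ is a design parameter. On the cube it takes $k=\tilde O(n^{1/3}\varepsilon^{-2/3}+n/(J\varepsilon^2))$ rounds of polynomially many queries (Theorem \ref{upper} and Lemma \ref{sketch}). At fixed accuracy it matches the number of rounds of \cite{CGJS}, up to logarithms, with $\tilde O(n^{2/3})$ random bits. This is fewer than are contained in a single random sign vector.

(ii) We prove a matching lower bound on the cube (Theorem \ref{cube}). For fixed accuracy and long polynomial delays, this determines the optimal time at every rate of $b=0,1,2,\dots$ bits per delay period, up to logarithms (Corollary \ref{law}). For polynomial batches and $k$ between about $n^{1/3}$ and $\sqrt n$, the number of random bits needed for $k$ rounds is $\tilde\Theta(n/k)$ (Corollary \ref{total}).

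(iii) On $\ell_p$ balls with $1\le p\le2$, we prove that a method with polynomial batches and $r\le cn$ random bits has error $\Omega(1/\sqrt k)$ up to $k\approx n/\sqrt{r+1}$ rounds (Theorem \ref{ball}). At $r\approx n$ this meets the threshold $\sqrt n$ of \cite{BJLLS}. We do not determine the full trade-off for these norms.

Section 2 fixes notation and Section 3 states the problem. Section 4 presents the algorithm. Section 5 proves the upper and lower bounds and chooses the parameters. Section 6 concludes, and three proofs are given in the Appendix.

\section{Notation and Definition}
\subsection{Notation}
Let $n\ge2$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm. The problem is posed in a norm $\|\cdot\|$ on $\R^n$, with dual norm $\|\cdot\|_*$ and unit ball $\X$. Unless stated otherwise, $c$ and $C$ are positive absolute constants, and $\poly(P)$ is a quantity bounded by $P^C$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\ln(n/\varepsilon)$.

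\subsection{Dithered Uniform Quantization}
Fix an interval size $\kappa>0$ and a power of two $D$. A \emph{dither} is a uniformly random $d\in\{0,\kappa/D,\dots,(D-1)\kappa/D\}$. It costs $\log_2D$ random bits and is shared by all coordinates. Define
\[ [Q_d(z)]_i=\kappa\lfloor([z]_i+d)/\kappa\rfloor,\qquad\text{so that}\qquad \|Q_d(z)-z\|_\infty\le\kappa. \]

\begin{lem}\label{dither}
Fix $z\in\R^s$. With probability at least $1-3s/D$, we have $Q_d(z')=Q_d(z)$ for all $z'$ with $\|z'-z\|_\infty\le\kappa/D$.
\end{lem}
\begin{proof}
For each $i$, at most three values of $d$ put $[z]_i+d$ within $\kappa/D$ of $\kappa\mathbb Z$.
\end{proof}

\subsection{Lattice Gaussian}
For $h>0$, let $\pi_h$ be the law on $h\mathbb Z^J$ proportional to $e^{-|\xi|^2/2}$. It is symmetric, and $\xi\sim\pi_h$ satisfies \cite{CKS}
\begin{equation}\label{subg}
\E e^{\ip a\xi}\le e^{|a|^2/2}\qquad(a\in\R^J).
\end{equation}
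For $\theta\in h\mathbb Z^J$, the law of $\xi+\theta$ has density $\Lambda_\theta(\xi)=e^{\ip\theta\xi-|\theta|^2/2}$ with respect to $\pi_h$, and relative entropy $|\theta|^2/2$. Completing the square and using Pinsker's inequality, we get
\begin{equation}\label{shift}
\E\Lambda_\theta^2=e^{|\theta|^2},\qquad \E|\Lambda_\theta-1|\le|\theta|.
\end{equation}

\section{Distributed Optimization with Delay and Limited Randomness}
There are $N$ agents, and the problem is
\begin{equation}\label{goal}
\min_{x\in\X}f(x),\qquad f=\frac1N\sum_{i=1}^Nf_i.
\end{equation}

\begin{ass}\label{a1}
Each $f_i:\R^n\to\R$ is convex and $1$-Lipschitz in $\|\cdot\|$. Its oracle is a fixed map that sends $x\in\R^n$ to $f_i(x)$ and an element of $\partial f_i(x)$. Agent $i$ may query one point per step. The answer to a query made at step $t$ is available from step $t+\tau+1$.
\end{ass}
\begin{ass}\label{a2}
At step $t$, messages travel along a set $E(t)$ of directed edges. For every $j\ge0$, the union of $E(jB+1),\dots,E(jB+B)$ is strongly connected. The agents know their indices and $N,B,\tau$.
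\end{ass}
\begin{ass}\label{a3}
Time is divided into periods of $\tau+1$ steps. At the start of each period a public source emits $b$ fair random bits, which may be stored. There is no other randomness.
\end{ass}

A method \emph{attains accuracy} $\varepsilon$ if, for all admissible functions, oracles and networks, it outputs $\hat x\in\X$ with $f(\hat x)-\min_\X f\le\varepsilon$ with probability at least $2/3$. Let $T^*(b)$ be the least number of steps in which this can be done.

A \emph{$(k,K,r)$-method} is a centralized method for a single function $f$. It draws $r$ fair bits, makes $k$ rounds of at most $K$ simultaneous queries, and outputs a point of $\X$.

\begin{lem}\label{rounds}
(a) If accuracy $\varepsilon$ is attained in $T$ steps, then it is attained by a $(k,N(\tau+1),bk)$-method with $k=\lceil T/(\tau+1)\rceil$.

(b) If $\max\{K,NB\}\le\tau+1$, the network can run a $(k,K,r)$-method in $3k$ periods, once $r$ bits have been emitted.
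\end{lem}
\begin{proof}
(a) Take all $f_i=f$. The queries of a period depend only on answers to queries of earlier periods.

(b) All agents query the same $K$ points and have their answers within two periods. They then forward everything they know. In each block of $B$ steps, every answer that is not yet known to all reaches a new agent. So after $NB$ steps each agent can form the averages.
\end{proof}

\section{Compressed Smoothing Algorithm under Dithered Quantization}
Smoothing in all $n$ directions is what makes the known methods expensive in random bits. We smooth only along the $J$ rows of a fixed matrix $S$, called the sketch.

\begin{ass}\label{a4}
The norm satisfies $\|x\|\le|x|\le R\|x\|$. The matrix $S\in\R^{J\times n}$ and the numbers $M\in[0,1]$, $W\ge1$ satisfy
\[ |g|\le|Sg|+M\quad\text{if }\|g\|_*\le1,\qquad\quad \E_{\xi\sim\pi_h}\|S^T\xi\|\le W\quad\text{for all }h>0. \]
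\end{ass}

This assumption is used only for the upper bound. It implies $|g|\le\|g\|_*$. Fix $\varepsilon\in(0,1)$ and put $P=\max\{n,J,R,W,\|S\|_{\rm op},1/\varepsilon\}$.

We first remove the constraint. Let $x^*$ solve (\ref{goal}) and set
\[ \psi(x)=\tfrac12\big(f(x)+\max\{0,\|x\|-1\}\big). \]
This function is convex and $1$-Lipschitz, and the oracle of $f$ gives a fixed selection $g(x)\in\partial\psi(x)$. Since
\begin{equation}\label{proj}
f\big(x/\max\{1,\|x\|\}\big)\le2\psi(x),
\end{equation}
the minimum of $\psi$ on $\R^n$ is $\psi^*=\psi(x^*)$. For a radius $\rho>0$, define $F(x)=\E\psi(x+\rho S^T\xi)$ with $\xi\sim\pi_h$. Then $F$ is convex and $1$-Lipschitz, and
\begin{equation}\label{sandwich}
\psi\le F\le\psi+\rho W.
\end{equation}

The next lemma says that one round nearly minimizes $F(y+\rho S^T\theta)$ over $|\theta|\le1$, and that the result hardly depends on the seed.

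\begin{lem}\label{step}
Let $\kappa,\delta\in(0,1)$ and $D$ satisfy $1/\kappa,1/\delta,D\le\poly(P)$. There are $h>0$ and a one-round procedure $\mathrm{Step}(y,\rho,\mathrm{seed})$ with the following properties. It uses a seed of $O(J\ln P)$ bits and $\poly(P)$ subgradients, each to precision $1/\poly(P)$. For every $y$ and $\rho$ there is a \emph{reference pair} $(\theta^\circ,g^\circ)$, which does not depend on the seed, such that
\begin{equation}\label{ref}
|\theta^\circ|\le1,\quad g^\circ\in\partial F(y+\rho S^T\theta^\circ),\quad \|g^\circ\|_*\le1,\quad \ip{Sg^\circ}{\theta^\circ}\le-|Sg^\circ|+2\kappa.
\end{equation}
With probability at least $1-\delta$, the output of $\mathrm{Step}$ is within $\kappa/D$ of $(\theta^\circ,g^\circ)$ in every coordinate.
\end{lem}
\begin{proof}
See Appendix 7.1.
\end{proof}

The algorithm works in phases. A phase that starts with error at most $\Delta$ uses
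\begin{equation}\label{par}
\ell=\Big\lceil2^{10}\Big(\Big(\frac{WR}\Delta\Big)^{2/3}+\Big(\frac{MR}\Delta\Big)^2\Big)\Big\rceil,\quad
\rho=\frac\Delta{16W},\quad\alpha=\frac{32}\ell,\quad\gamma=\frac{\alpha\Delta}\rho,\quad\Gamma=2\gamma+M.
\end{equation}

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm 1} Compressed Smoothing under Dithered Quantization\\[3pt]
Initialize: $\bar x=0$. Draw one seed, to be used in all rounds.\\
1: for $\Delta=1,\frac12,\frac14,\dots$ while $\Delta>\varepsilon/2$\\
2: \quad Set the parameters (\ref{par}), $x_1=\bar x$ and $w_1=0$;\\
3: \quad for $t=1,\dots,\ell$\\
4: \qquad $y_t=(1-\alpha)x_t+\alpha w_t$;\\
5: \qquad Draw a new dither $d$ and set $(\theta_t,g_t)=Q_d(\mathrm{Step}(y_t,\rho,\mathrm{seed}))$;\\
6: \qquad $u_t=y_t+\rho S^T\theta_t$ and $\beta_t=\gamma/\max\{\gamma,|Sg_t|\}$;\\
7: \qquad $x_{t+1}=(1-\beta_t)x_t+\beta_tu_t$ and $w_{t+1}=w_t-\frac R{\Gamma\sqrt\ell}\beta_tg_t$;\\
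8: \quad $\bar x=\sum_{t=1}^\ell\beta_tx_t\big/\sum_{t=1}^\ell\beta_t$;\\
Output $\hat x=\bar x/\max\{1,\|\bar x\|\}$.
\end{minipage}}
\medskip

\begin{rmk}
Several ingredients are known. Minimizing over a small ball by reweighting one batch is from \cite{BJLLS,ReSQue}. Acceleration of ball steps is from \cite{Ball}, and the damping by $\beta_t$ follows \cite{MS}. Random rounding as a way to reuse a seed is due to Saks and Zhou \cite{SZ}; see also \cite{HK}. The new ingredient is the sketch. If $|Sg_t|$ is large, the $J$-dimensional step decreases $F$. If it is small, then by Assumption \ref{a4} the whole $n$-dimensional vector $g_t$ is short, and $w_t$ can use a large stepsize.
\end{rmk}

\section{Main Results}
\subsection{Convergence Analysis}
Summing $\ell$ over the phases gives a geometric series. So Algorithm 1 makes
\begin{equation}\label{k}
k=O\big((WR/\varepsilon)^{2/3}+(MR/\varepsilon)^2\big)
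\end{equation}
rounds, and $k\le\poly(P)$.

\begin{lem}\label{phase}
There is $\kappa\ge1/\poly(P)$ with the following property. If every pair $(\theta_t,g_t)$ is within $2\kappa$ of the reference pair of $y_t$ in every coordinate, then $f(\hat x)-f(x^*)\le\varepsilon$.
\end{lem}
\begin{proof}
Initially $\psi(\bar x)-\psi^*\le1$. By (\ref{proj}), it suffices to show that a phase that starts with $\psi(\bar x)-\psi^*\le\Delta$ ends with $\psi(\bar x)-\psi^*\le\Delta/2$.

Let $(\theta^\circ,g^\circ)$ be the reference pair of $y_t$ and let $u^\circ=y_t+\rho S^T\theta^\circ$. Add the subgradient inequalities from $u^\circ$ to $x_t$ and to $x^*$, with weights $1-\alpha$ and $\alpha$. This gives
\[ F(u^\circ)\le(1-\alpha)F(x_t)+\alpha F(x^*)+\alpha\ip{g^\circ}{w_t-x^*}+\rho\ip{Sg^\circ}{\theta^\circ}. \]
Each round increases $\max\{|x_t|,|w_t|\}$ by at most $\poly(P)$, uniformly in $\kappa\le1$. Hence all iterates have norm at most $\poly(P)$. We apply (\ref{ref}) and Assumption \ref{a4}, and then replace $(\theta^\circ,g^\circ)$ by $(\theta_t,g_t)$. Since $F$ is Lipschitz, we obtain
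\begin{gather}
F(u_t)\le(1-\alpha)F(x_t)+\alpha F(x^*)+\alpha\ip{g_t}{w_t-x^*}-\rho|Sg_t|+\eta,\label{one}\\
|g_t|\le|Sg_t|+M+\eta,\label{two}
\end{gather}
with $\eta\le\kappa\,\poly(P)$. Choose $\kappa$ so that $\eta\le\min\{\gamma,\alpha\Delta/16\}$ in every phase.

By (\ref{two}), $|\beta_tg_t|\le\Gamma$. Expanding $|w_{t+1}-x^*|^2$, summing over $t$ and using $|x^*|\le R$, we get
\begin{equation}\label{regret}
\sum_{t=1}^\ell\ip{\beta_tg_t}{w_t-x^*}\le R\Gamma\sqrt\ell=\frac{2^{10}WR}{\sqrt\ell}+MR\sqrt\ell\le\frac{\ell\Delta}{16}.
\end{equation}
Put $e_t=F(x_t)-\psi^*$. By (\ref{sandwich}), we have $e_t\ge0$, $e_1\le2\Delta$ and $F(x^*)\le\psi^*+\Delta/16$. Convexity of $F$ and (\ref{one}) give
\[ e_{t+1}\le e_t-\alpha\beta_te_t-\rho\beta_t|Sg_t|+\alpha\ip{\beta_tg_t}{w_t-x^*}+\frac{\alpha\Delta}8. \]
If $\beta_t<1$, then $\rho\beta_t|Sg_t|=\rho\gamma=\alpha\Delta$. Sum over $t$, divide by $\alpha$ and use (\ref{regret}):
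\[ \sum_{t=1}^\ell\beta_te_t+\Delta\cdot\#\{t:\beta_t<1\}\le\frac{2\Delta}\alpha+\frac{\ell\Delta}{16}+\frac{\ell\Delta}8=\frac{\ell\Delta}4. \]
Thus $\sum_t\beta_t\ge3\ell/4$. The new point $\bar x$ satisfies $\psi(\bar x)-\psi^*\le F(\bar x)-\psi^*\le\Delta/3$.
\end{proof}

\begin{thm}\label{upper}
Under Assumptions \ref{a1} and \ref{a4}, Algorithm 1 is a $(k,K,r)$-method that attains accuracy $\varepsilon$, with $k$ given by (\ref{k}), $K=\poly(P)$ and $r=O((J+k)\ln P)$.
\end{thm}
\begin{proof}
Take $\kappa$ from Lemma \ref{phase} and $\delta=1/(6k)$. Let $D$ be the least power of two with $D\ge18k(n+J)$. The seed and the $k$ dithers cost $O((J+k)\ln P)$ bits.

Consider the \emph{ideal run}, which uses the same dithers but quantizes the reference pair in line 5. It has error at most $\varepsilon$ by Lemma \ref{phase}. Each point $y_t$ of the ideal run depends only on earlier dithers, so it is independent of the seed and of the current dither. Apply Lemmas \ref{dither} and \ref{step} at these $k$ points. With probability at least
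\[ 1-k\big(\delta+3(n+J)/D\big)\ge2/3, \]
the output of $\mathrm{Step}$ and the reference pair have the same quantization at all of them. On this event, by induction on the rounds, the real run is the ideal run.
\end{proof}

\subsection{Lower Bounds}
We build the hard function as a maximum of affine pieces. The difficulty is that new pieces must stay below the values already reported. The construction of \cite{Nem} ensures this by lowering all later pieces in every round. We instead choose the values so that most slopes are never constrained, while each query still has many slopes to choose from. The tool is a variant of the variational argument for semi-discrete transport \cite{AHA}.

\begin{lem}\label{cells}
Let $\nu$ be a probability on a finite set $\mathcal G\subset\R^n$, and let $\lambda:\mathcal G\to\R$. Let $q_1,\dots,q_s\in\R^n$ and $0<\delta<1/s$. There are levels $\mu_1,\dots,\mu_s$ such that the function
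\[ \lambda'(g)=\min\Big\{\lambda(g),\ \min_j\big(\mu_j-\ip g{q_j}\big)\Big\} \]
satisfies $\nu\{\lambda'<\lambda\}\le s\delta$, and each \emph{cell} $\{g:\ip g{q_j}+\lambda'(g)=\mu_j\}$ has measure at least $\delta$.
\end{lem}
\begin{proof}
Consider the continuous function $\Psi(\mu)=\delta\sum_j\mu_j+\E_\nu(\lambda-\lambda')$. With $a=\max\{0,-\min_j\mu_j\}$, we have $\Psi(\mu)\ge\delta\sum_j(\mu_j+a)+(1-s\delta)a-\mathrm{const}$. So $\Psi$ has a minimizer. Raising all levels by a small $t>0$ changes $\Psi$ by $t(s\delta-\nu\{\lambda'<\lambda\})$. Lowering $\mu_j$ alone by a small $t$ changes it by $t(\nu(\text{cell }j)-\delta)$. At the minimizer both changes are nonnegative.
\end{proof}

\noindent\textbf{The resisting oracle.} Fix a $(k,K,r)$-method and treat its output as a query in round $k'=k+1$. We simulate its $2^r$ runs side by side. They make at most $Z=2^rk'K$ queries. Put
\[ \delta=1/(4Z),\qquad L=\ln(2k'K). \]
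Fix a symmetric law $\nu$ on a finite set of slopes. We keep intercepts $\lambda(g)$, which start at $0$ and never increase. In each round we do the following.
\begin{enumerate}
\item Apply Lemma \ref{cells} to the queries of all runs, and replace $\lambda$ by $\lambda'$. Each query $q$ gets a level $\mu_q$ and a cell.
\item For each query $q$, create a \emph{piece} $a_q$. It is a convex combination of the functions $\ip g\cdot+\lambda(g)$, with $g$ in the cell of $q$. Pieces of earlier rounds may be deleted at this point.
\item Answer $q$ with the value and slope of the undeleted piece that is largest at $q$. Ties go to the piece created first.
\end{enumerate}
Let $f$ be the maximum of the pieces that are never deleted. Its oracle uses the same tie rule. Call a run \emph{intact} if no piece used to answer it is ever deleted.

\begin{lem}\label{intact}
An intact run is the true run of the method on $f$ with the same random bits, and its output $q$ satisfies $f(q)\ge\mu_q$. The slopes whose intercept is ever lowered in item 1 have measure at most $1/4$.
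\end{lem}
\begin{proof}
Since $a_q(q)=\mu_q$, the value reported at $q$ is at least $\mu_q$. Pieces of later rounds are at most $\mu_q$ at $q$, because $\lambda$ never increases. All other pieces of $f$ were present when $q$ was answered. So if the answering piece survives, it is the first piece of $f$ that is largest at $q$. The first claim follows by induction on the rounds. The second holds because $Z\delta=1/4$.
\end{proof}

We use two concentration inequalities. For a product probability $\nu$ on $m$ factors with Hamming distance $d_H$ \cite{McD}, and for the uniform law $\nu$ on $\{\pm1\}^n$ with Euclidean distance \cite{Tal}, respectively, every set $A$ satisfies
\begin{align}
\nu(A)\,\nu\{v:d_H(v,A)\ge t\}&\le e^{-t^2/m},\label{ham}\\
\nu(A)\,\nu\{v:\mathrm{dist}(v,\mathrm{conv}A)\ge t\}&\le e^{-t^2/16}.\label{tal}
\end{align}

\begin{thm}\label{cube}
Let $\|\cdot\|=\|\cdot\|_\infty$. Every $(k,K,r)$-method that attains accuracy $1/4$ satisfies
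\[ \text{(a)}\quad(k+1)(r+L)\ge cn,\qquad\qquad\text{(b)}\quad(k+1)^3L\ge cn. \]
\end{thm}
\begin{proof}
Part (b) is known \cite{Nem,DG}. Appendix 7.2 gives the proof in our model.

For (a), let $m=\lceil64\ln(8Z^2)\rceil=O(r+L)$. Suppose that $32k'm\le n$, and fix $m$ disjoint groups of $32k'$ coordinates. A slope is formed by choosing one coordinate and one sign in each group, and putting $\pm1/m$ in the chosen coordinates. Let $\nu$ be uniform. It is a product of $m$ factors, and every slope has $\|g\|_1=1$.

In round $t$, choose a slope $v_t$ with two properties:
\begin{itemize}
\item it is within Hamming distance $m/8$ of every cell of this round;
\item at most $m/8$ of its coordinates were used by $v_1,\dots,v_{t-1}$.
\end{itemize}
By (\ref{ham}), a random slope violates the first property with probability at most $Z\delta^{-1}e^{-m/64}\le1/2$. It reuses at most $m/32$ coordinates on average, so it violates the second with probability at most $1/4$. Hence $v_t$ exists. For each query $q$, take a slope $g$ in its cell with $d_H(g,v_t)\le m/8$, and let $a_q=\ip g\cdot+\lambda(g)$. No piece is deleted, so all runs are intact, and $f$ is $1$-Lipschitz.

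Define $z\in\X$ as follows. On a coordinate used by some $v_t$, it is minus the sign of the first such $v_t$. Elsewhere it is $0$. The slope $g$ of a piece of round $t$ agrees with $v_t$ on at least $3m/4$ newly used coordinates. Thus $\ip gz\le-3/4+1/4$. Since $\lambda\le0$, we get $f(z)\le-1/2$.

Now let $q$ be the output of any run. The set $\{g:\ip gq\ge0\}$ has measure at least $1/2$. By Lemma \ref{intact}, it contains a slope whose intercept is still $0$. Therefore $f(q)\ge\mu_q\ge0$, and every run has error at least $1/2$. So a method of accuracy $1/4$ must have $32k'm>n$.
\end{proof}

The proof above defeats all $2^r$ runs. For $p\le2$ we reach a larger number of rounds by giving up a fraction of the runs.

\begin{thm}\label{ball}
Let $\|\cdot\|=\|\cdot\|_p$ with $1\le p\le2$. There is an absolute constant $c>0$ such that, if
\begin{equation}\label{cond}
r+L\le c\min\Big\{n,\ \frac{n^2}{(k+1)^2L}\Big\},
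\end{equation}
then for every $(k,K,r)$-method there are a convex $1$-Lipschitz function and an oracle for it on which the error is at least $1/(8\sqrt{k+1})$ with probability at least $3/4$.
\end{thm}
\begin{proof}
Let $\nu$ be uniform on $\{\pm1\}^n$. Draw $v_1,\dots,v_{k'}$ independently from $\nu$, and put $z_t=-\sum_{s<t}v_s$. Set
\[ \omega^2=16\ln(64Z^2)=O(r+L),\qquad u^2=2\ln(64k'^2K)=O(L). \]
Before item 1 of round $t$, lower $\lambda(g)$ to $\min\{\lambda(g),-\ip g{z_t}\}$. Then every piece of round $t$ is nonpositive at $z_t$, and the cells of round $t$ depend only on $v_1,\dots,v_{t-1}$. Let the slope of $a_q$ be the point nearest to $v_t$ in the convex hull of its cell, and write it as $v_t+w_q$. Delete $a_q$ in a later round $s$ if $\ip{w_q}{v_s}<-u|w_q|$.

Each of the following four statements fails with probability at most $1/16$.
\begin{itemize}
\item[(A)] $|w_q|\le\omega$ for all $q$. By (\ref{tal}), the failure probability is at most $Z\delta^{-1}e^{-\omega^2/16}$.
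\item[(B)] $\ip{v_t}{\sum_{s>t}v_s}\ge-u\sqrt{k'n}$ for all $t$. By Hoeffding's inequality, the failure probability is at most $k'e^{-u^2/2}$.
\item[(C)] $|z_t|\le4\sqrt{k'n}$ for all $t\le k'+1$. This is Doob's inequality, as $\E|z_{k'+1}|^2=k'n$.
\item[(D)] At least $3/4$ of the runs are intact. The piece that answers a query of round $t$ is determined by $v_1,\dots,v_t$, whichever run it was created for. Given these vectors, it is deleted in a given later round with probability at most $e^{-u^2/2}$. So a run fails to be intact with probability at most $k'^2Ke^{-u^2/2}=1/64$, and Markov's inequality applies.
\end{itemize}
Fix vectors for which all four hold, and let $z=z_{k'+1}$. A surviving piece of round $t$ satisfies
\[ a_q(z)\le-\Big\langle v_t+w_q,\sum_{s\ge t}v_s\Big\rangle\le-n+\omega\sqrt n+u\sqrt{k'n}+k'u\omega. \]

Next let $q$ be the output of an intact run. By (C) and Hoeffding's inequality, the slopes with $\max_t\ip g{z_t}>4u\sqrt{k'n}$ have measure at most $1/64$. The slopes with $\ip gq<0$ have measure at most $1/2$, and those ever lowered in item 1 have measure at most $1/4$. Any slope outside these three sets shows that $f(q)\ge\mu_q\ge-4u\sqrt{k'n}$. Hence
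\[ f(q)-f(z)\ge n-\omega\sqrt n-5u\sqrt{k'n}-k'u\omega. \]
For small $c$, condition (\ref{cond}) gives $\omega\le\sqrt n/6$ and $k'u^2\le k'u\omega\le n/900$. So the right side is at least $n/2$.

It remains to rescale. Let $\sigma=4\sqrt{k'}\,n^{1/p}$, so that $\|z\|_p\le n^{1/p-1/2}|z|\le\sigma$. Run the construction with the method's points multiplied by $\sigma$, and return the answers for $x\mapsto f(\sigma x)/(\sigma n^{1-1/p})$. All slopes of $f$ lie in $[-1,1]^n$, so this function is $1$-Lipschitz in $\|\cdot\|_p$. The error of an intact run is at least $(n/2)/(4\sqrt{k'}\,n)$.
\end{proof}

\subsection{How to Design the Sketch}
On the cube, a good sketch comes from the width estimates of Kashin \cite{Kas} and Garnaev and Gluskin \cite{GG}, in their compressed sensing form.

\begin{lem}\label{sketch}
Let $\|\cdot\|=\|\cdot\|_\infty$ and $1\le J\le n$. Assumption \ref{a4} holds for some $S$ with entries $\pm2/\sqrt J$, with $R=\sqrt n$, $W=2\sqrt{2\ln(2n)}$ and $M\le C\sqrt{\ln n/J}$.
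\end{lem}
\begin{proof}
See Appendix 7.3.
\end{proof}

With this sketch, Theorem \ref{upper} gives, for an absolute constant $C_0$,
\begin{equation}\label{cubeup}
k=O\Big(\Big(\frac{n\ln n}{\varepsilon^2}\Big)^{1/3}+\frac{n\ln n}{J\varepsilon^2}\Big),\qquad K\le(n/\varepsilon)^{C_0},\qquad r=O\Big((J+k)\ln\frac n\varepsilon\Big).
\end{equation}
In the next two corollaries the norm is $\|\cdot\|_\infty$. The accuracy $\varepsilon\in(0,1/4]$ and an exponent $A>C_0$ are fixed, constants may depend on them, and $n$ is large.

\begin{cor}\label{law}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and $\max\{(n/\varepsilon)^{C_0},NB\}\le\tau+1\le n^A$. Then
\[ T^*(0)=\tilde\Theta(\tau n),\qquad T^*(b)=\tilde\Theta\Big(\tau\Big(\sqrt{n/b}+n^{1/3}\Big)\Big)\quad\text{uniformly in }b\ge1. \]
\end{cor}
\begin{proof}
For the lower bounds use Lemma \ref{rounds}(a). We may assume $k\le n$, so $L=O(\ln n)$. Theorem \ref{cube}(a) gives $(k+1)(bk+L)\ge cn$. For $b=0$ this says $k+1\ge cn/L$, and in general it implies $(k+1)^2\ge cn/(b+L)$. Theorem \ref{cube}(b) supplies the term $n^{1/3}$.

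For the upper bounds use Lemma \ref{rounds}(b). If $b=0$, the projected subgradient method takes $O(n/\varepsilon^2)$ rounds, since $|x^*|\le\sqrt n$ and subgradients satisfy $|g|\le1$. If $b\ge1$, take $J=\min\{n,\lceil\sqrt{nb}\rceil\}$ in (\ref{cubeup}), and first wait $\lceil r/b\rceil$ periods to collect the bits. The total number of periods is $O((\sqrt{n/b}+n^{1/3})\ln^2n)$.
\end{proof}

The table shows the optimal number of delay periods in Corollary \ref{law}, without logarithmic factors.
\begin{center}
\begin{tabular}{c|ccccc}
\toprule
random bits per period & $0$ & $1$ & $n^{1/6}$ & $n^{1/3}$ & more than $n^{1/3}$\\
\midrule
periods & $n$ & $n^{1/2}$ & $n^{5/12}$ & $n^{1/3}$ & $n^{1/3}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{cor}\label{total}
Let $(n/\varepsilon)^{C_0}\le K\le n^A$ and $C(n\ln n)^{1/3}\le k\le\sqrt n$. The least $r$ for which a $(k,K,r)$-method attains accuracy $\varepsilon$ is $\Omega(n/k)$ and $O((n/k)\ln^2n)$.
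\end{cor}
\begin{proof}
The lower bound is Theorem \ref{cube}(a). For the upper bound, take $J$ to be a large multiple of $n\ln n/k$ in (\ref{cubeup}), and note that $k\le n/k$.
\end{proof}

\begin{rmk}
For $r=0$ and $K\ge n$, Theorem \ref{cube}(a) has the order $n/\ln K$ conjectured in \cite{Nem}. Algorithm 1 shows that, at fixed accuracy, this order is attained up to logarithms whenever $C\ln n\le\ln K\le n^{2/3}$. Indeed, in Appendix 7.1 one can replace the sampler by the average over all $P^{O(J)}$ strings, and set $d=0$. Lemma \ref{phase} then applies without any randomness, with $J$ of order $\ln K/\ln n$.
\end{rmk}

We now turn to the Euclidean norm, in which \cite{LYH} bounds subgradients.

\begin{cor}\label{euclid}
Let $\|\cdot\|=|\cdot|$ and $\varepsilon=n^{-1/4-a}$, with $a\in(0,1/4]$ fixed. Algorithm 1 attains accuracy $\varepsilon$ in $O(n^{1/2+2a/3})$ rounds with polynomial batches and $O(n\ln n)$ random bits. Every method with polynomial batches that does so in $O(n^{1/2+2a/3})$ rounds uses $\Omega(n^{1-4a/3}/\ln n)$ random bits.
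\end{cor}
\begin{proof}
Apply Theorem \ref{upper} with $S=I$, $R=1$, $M=0$ and $W=\sqrt n$, which is valid by (\ref{subg}). For such $k$ and large $n$ we have $1/(8\sqrt{k+1})>\varepsilon$. So condition (\ref{cond}) must fail.
\end{proof}

Letting $a\to0$ shows that the exponent of $n$ in the bound $O(n\ln n)$ cannot be lowered uniformly in the accuracy.

\section{Conclusion}
We have determined, up to logarithms, how the rate of random bits controls the cost of a long polynomial delay on the cube at fixed accuracy. For $\ell_p$ balls with $p\le2$ we have a lower bound only, apart from the nearly matching case $a\to0$ of Corollary \ref{euclid}. On the cube we do not know whether a total of much fewer than $\sqrt n$ random bits can give a polynomial speed-up.

The results concern oracle time. The messages of Algorithm 1 need only polynomially many bits, but we have not optimized their length or the exponent $C_0$. Its local search in $\mathrm{Step}$ is exhaustive. Shorter delays, narrow channels and efficient local computation are left for future work.

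\section{Appendix}
\subsection{Proof of Lemma \ref{step}}
We use the median-of-averages sampler of \cite{BGG}. Given $m,\eta,\delta'$, it uses $O(m+\ln(1/\delta'))$ random bits to select $O(\eta^{-2}\ln(1/\delta'))$ strings in $\{0,1\}^m$, arranged in groups. For every function $\{0,1\}^m\to[0,1]$, the median of the group averages is within $\eta$ of the mean with probability at least $1-\delta'$. The selected strings do not depend on the function.

Let $h\in(0,1)$, $\Theta=\{\theta\in h\mathbb Z^J:|\theta|\le1\}$ and $\sigma=\|S\|_{\rm op}+1$. For $\theta\in\Theta$, define
\begin{gather*}
\bar g(\theta)=\E\,g\big(y+\rho S^T(\theta+\xi)\big),\qquad V(\theta)=S\bar g(\theta)+\kappa\theta,\\
\gap(\theta)=\max_{|\theta'|\le1}\ip{V(\theta)}{\theta-\theta'}=\ip{V(\theta)}\theta+|V(\theta)|.
\end{gather*}
Then $\bar g(\theta)\in\partial F(y+\rho S^T\theta)$ and $\|\bar g(\theta)\|_*\le1$. The vector $V(\theta)$ is a subgradient of the $\kappa$-strongly convex function
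\[ \varphi(\theta)=\rho^{-1}F(y+\rho S^T\theta)+\kappa|\theta|^2/2. \]
By (\ref{shift}), $\bar g$ is $1$-Lipschitz on $\Theta$ in the Euclidean norm. So $V$ is $\sigma$-Lipschitz and $|V|\le\sigma$ on $\Theta$.

\emph{The reference pair.} Let $\theta^\circ$ be the lexicographically first minimizer of $\varphi$ on $\Theta$, and let $g^\circ=\bar g(\theta^\circ)$. Take any $\theta\in\R^J$ with $|\theta|\le1$. Round the coordinates of $\theta^\circ+\sqrt h(\theta-\theta^\circ)$ toward zero to get $\theta'\in\Theta$. The rounding error is at most $h\sqrt J$, and $|\theta'-\theta^\circ|\le3\sqrt{hJ}$. Therefore
\[ 0\le\varphi(\theta')-\varphi(\theta^\circ)\le\ip{V(\theta')}{\theta'-\theta^\circ}\le\sqrt h\,\ip{V(\theta^\circ)}{\theta-\theta^\circ}+10\sigma Jh. \]
Hence $\gap(\theta^\circ)\le10\sigma J\sqrt h$. If this is at most $\kappa$, then (\ref{ref}) holds.

\emph{Estimation.} We have $\bar g(\theta)=\E[\Lambda_\theta(\xi)\,g(y+\rho S^T\xi)]$, and the coordinates of $g$ lie in $[-1,1]$. By (\ref{shift}), replacing $\Lambda_\theta$ by $\min\{\Lambda_\theta,H\}$ changes each coordinate of this mean by at most $e/H$. Take $H=12\sqrt{n/h}$.

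Suppose that $h\ge1/\poly(P)$. Each coordinate of $\xi$ lies in a set of $\poly(P)$ values, except with probability $1/\poly(P)$. So $\pi_h$ is within any prescribed total variation distance $1/\poly(P)$ of the law of a function of $m=O(J\ln P)$ fair bits.

Apply the sampler to the $n|\Theta|\le P^{O(J)}$ truncated coordinate functions, rescaled from $[-H,H]$ to $[0,1]$. Use $\delta'=\delta/(n|\Theta|)$ and a small $\eta\ge1/\poly(P)$. This takes $O(J\ln P)$ bits and one batch of $\poly(P)$ points $y+\rho S^T\xi$. With probability at least $1-\delta$, the estimates satisfy
\[ |\hat g(\theta)-\bar g(\theta)|\le\sqrt h\qquad\text{for all }\theta\in\Theta. \]
An error in the answers is multiplied by at most $H$, so precision $1/\poly(P)$ suffices.

\emph{The output.} Let $\hat\theta\in\Theta$ minimize the gap computed with $\hat g$ in place of $\bar g$, and output $(\hat\theta,\hat g(\hat\theta))$. The computed and true gaps differ by at most $2\sigma\sqrt h$, so $\gap(\hat\theta)\le14\sigma J\sqrt h$. Strong convexity gives
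\[ \kappa|\hat\theta-\theta^\circ|^2\le\ip{V(\hat\theta)-V(\theta^\circ)}{\hat\theta-\theta^\circ}\le\gap(\hat\theta)+\gap(\theta^\circ)\le24\sigma J\sqrt h. \]
Also $|\hat g(\hat\theta)-g^\circ|\le\sqrt h+|\hat\theta-\theta^\circ|$. A suitable $h\ge1/\poly(P)$, independent of $y$ and $\rho$, makes both distances at most $\kappa/D$ and gives $10\sigma J\sqrt h\le\kappa$. \qed

\subsection{Proof of Theorem \ref{cube}(b)}
Let $m=\lfloor n/k'\rfloor$ and $\gamma=1/(4k')$. If (b) fails with a small $c$, then $m\ge2048k'^2\ln(8Kk'^2)$. Take $k'$ disjoint blocks of $m$ coordinates. Let $v_t$ have independent random entries $\pm1/m$ on block $t$ and zeros elsewhere. Define
\[ f^{(t)}(x)=\max\Big\{\|x\|_\infty-2,\ \tfrac12\max_{s\le t}\big(\ip{v_s}x-s\gamma\big)\Big\},\qquad f=f^{(k')}. \]
The oracle uses the first term that attains the maximum.

Run the method, answering round $t$ with $f^{(t)}$. Its queries in round $t$ are then independent of $v_t,\dots,v_{k'}$. Consider the event that $|\ip{v_s}x|<\gamma/2$ for all $t$, all $s\ge t$ and all queries $x$ of round $t$ with $\|x\|_\infty\le4$. By Hoeffding's inequality, it fails with probability at most $2Kk'^2e^{-m\gamma^2/128}\le1/4$.

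On this event, the terms with $s>t$ lie strictly below term $t$ at such queries. At queries with $\|x\|_\infty>4$ the norm term is strictly largest. So the run is the true run on $f$, and its output has value at least $-3/16$. At $-m\sum_tv_t\in\X$ the value is at most $-1/2$. Hence for some choice of signs the error exceeds $1/4$ with probability at least $3/4$. \qed

\subsection{Proof of Lemma \ref{sketch}}
Let $s=\lfloor cJ/\ln n\rfloor$. If $s=0$, take any signs and $M=1$. Otherwise, by \cite{BDDW}, there is a $J\times n$ matrix $U$ with entries $\pm1/\sqrt J$ such that $\frac12|x|\le|Ux|\le\frac32|x|$ for all $x$ with at most $s$ nonzero coordinates. Put $S=2U$.

Split $g$ into blocks $g_0,g_1,\dots$ of $s$ coordinates, in order of decreasing magnitude. Then $|g_j|\le\|g_{j-1}\|_1/\sqrt s$ for $j\ge1$, and
\[ |g|\le2|Ug_0|+\sum_{j\ge1}|g_j|\le2|Ug|+4\sum_{j\ge1}|g_j|\le|Sg|+\frac{4\|g\|_1}{\sqrt s}. \]
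So we can take $M=\min\{1,4/\sqrt s\}$. The columns of $S$ have length $2$. Thus (\ref{subg}) and the usual maximal inequality give $\E\|S^T\xi\|_\infty\le2\sqrt{2\ln(2n)}$. \qed

\end{document}
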